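# One Hypothesis, Many Repairs: Conflict-Confining ABox Abduction with Fresh Individuals in $\mathcal{EL}_\bot$ Is 2ExpTime-Complete in Data Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis that explains an observation over an inconsistent knowledge base is *conflict-confining* if it creates no new conflict. For $\mathcal{EL}_\bot$, Haak, Koopmann, Mahmood and Turhan showed that the existence of such a hypothesis is in $\Sigma_2^P$, also in combination with further properties, if only known individuals may be used. They expected that, with fresh individuals, the cost of classical abduction would dominate. We show that the problem instead becomes 2ExpTime-complete, already for one fixed TBox. This holds under brave semantics, and under AR semantics once non-triviality or a signature restriction is added. The same bounds hold for verifying that a hypothesis has a subset-minimal set of conflicts. For a fixed TBox, classical abduction is in NP and needs constantly many fresh individuals. Conflict-confinement needs $2^{\Theta(\rho)}$ of them in the worst case, where $\rho$ is the number of repairs.

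## 1 Introduction

ABox abduction explains a missing entailment by a set of assertions, called a *hypothesis*, whose addition produces the entailment. When the data contradict the ontology, entailment is usually defined through *repairs*, the maximal consistent subsets of the ABox. The observation may be required to hold in some repair (*brave* semantics), in every repair (*AR*), or in their intersection (*IAR*) [6, 7]. The classical demand that a hypothesis preserve consistency then turns into *conflict-confinement*: the hypothesis must not create new minimal inconsistent sets [4].

A natural explanation often involves an object that the data do not mention.

**Example 1.** A hospital ontology contains the axioms

$$\exists \mathit{met}.(\mathit{Carrier}\sqcap\exists \mathit{worksAt}.\mathit{Ward})\sqsubseteq \mathit{Exposed},$$
$$\mathit{Carrier}\sqcap\exists \mathit{worksAt}.\mathit{Cleared}\sqsubseteq\bot,\qquad \mathit{Cleared}\sqcap \mathit{Outbreak}\sqsubseteq\bot .$$

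The ABox consists of $\mathit{Ward}(w_1)$, $\mathit{Ward}(w_2)$ and the contradictory reports $\mathit{Cleared}(w_1)$ and $\mathit{Outbreak}(w_1)$. To explain $\mathit{Exposed}(p)$, we may postulate an unknown employee $x$:

$$\mathcal H_i=\{\mathit{met}(p,x),\ \mathit{Carrier}(x),\ \mathit{worksAt}(x,w_i)\}.$$

Both $\mathcal H_1$ and $\mathcal H_2$ are brave hypotheses, but only $\mathcal H_2$ is conflict-confining. What follows about $x$ depends on the repair, and $x$ has to be acceptable in all repairs at once.

Haak et al. determined the complexity of abduction under repair semantics for single properties of hypotheses [2] and for their combinations [1]. They found that combining conflict-confinement, non-triviality and signature restriction costs no more than the hardest of these properties. Both papers exclude fresh individuals. The first notes that they might make conflict-confinement harder. The second argues, from the exponential bound on the number of repairs, that classical abduction would dominate the complexity [1, Section 2.2]. Koopmann had shown that classical signature-restricted abduction with fresh individuals is ExpTime-complete in $\mathcal{EL}_\bot$, and that hypotheses of exponential size are necessary and sufficient [3]. His lower bounds use TBoxes that grow with the input.

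We show that under conflict-confinement the number of repairs enters in the *exponent*. Table 1 lists the consequences. Each lower bound holds for a fixed TBox, and for knowledge bases whose conflicts all have size two.

| Problem | Further properties | Semantics | Known individuals [1, 2] | Fresh individuals |
|---|---|---|---|---|
| Existence, conflict-confining | none | brave | $\Sigma_2^P$ | 2ExpTime |
| | non-trivial and/or $\Sigma$-restricted | brave, AR | $\Sigma_2^P$ | 2ExpTime |
| Verification, $\subseteq_c$-minimal | none | brave | $\Pi_2^P$ | 2ExpTime |
| | non-trivial and/or $\Sigma$-restricted | brave, AR | $\Pi_2^P$ | 2ExpTime |

*Table 1. Completeness results. The fourth column gives combined complexity. The last column gives both combined and data complexity (Theorems 8 and 12).*

We also determine how many fresh individuals are needed (Theorem 9). We give a TBox for which any two of the three properties can always be met, while meeting all three is 2ExpTime-complete (Corollary 10). Finally, we show that the complexity drops when the observation is easier to evaluate (Theorem 11).

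Several ingredients have precedents. The upper bound applies the type construction of [3, 5] to vectors of types. The lower bound lets each repair run its own four-state automaton on the hypothesis. Encoding computations by intersections of automata goes back to Kozen [8], and appears in [9] for deterministic top-down tree automata. Kozik [10] obtained ExpTime-hardness from many copies of one fixed finite algebra, which is close in spirit. The idea of enforcing a signature through an existing conflict is due to Haak et al. [1, 2]. We extend it to roles and fresh individuals.

## 2 Preliminaries

We use standard description logic notation [13]. ABoxes are finite sets of assertions $A(x)$ and $r(x,y)$, where $A$ is a concept name and $r$ a role name. TBoxes are satisfiable $\mathcal{EL}_\bot$ TBoxes. In *data complexity*, the TBox is fixed.

In our reductions, every axiom has a concept name or $\bot$ on its right-hand side and can be read as a rule. An ABox is then consistent iff the rules do not derive $\bot$, in which case it entails exactly the concept assertions they derive.

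### 2.1 Repair Semantics

Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ be a knowledge base (KB). Its *repairs* are the maximal $\mathcal T$-consistent subsets of $\mathcal A$. Its *conflicts* are the minimal $\mathcal T$-inconsistent subsets, and $\mathrm{Conf}(\mathcal A)$ denotes the set of conflicts. This set can only grow when assertions are added.

For a concept assertion $\alpha$, we write $\mathcal K\models_{\mathrm{brave}}\alpha$, $\mathcal K\models_{\mathrm{AR}}\alpha$ or $\mathcal K\models_{\mathrm{IAR}}\alpha$ if $\alpha$ follows from $\mathcal T$ and, respectively, some repair, each repair, or the intersection of all repairs.

### 2.2 ABox Abduction with Fresh Individuals

The following notions are those of [1], except that we admit fresh individuals and include IAR semantics.

**Definition 2.** An *$\mathcal S$-abduction problem* consists of an inconsistent KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, a concept assertion $\alpha$ with $\mathcal K\not\models_{\mathcal S}\alpha$, and possibly a signature $\Sigma$. An individual is *fresh* if it occurs in neither $\mathcal K$ nor $\alpha$. An *$\mathcal S$-hypothesis* is an ABox $\mathcal H$ with $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathcal S}\alpha$. An ABox $\mathcal H$ is

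1. *conflict-confining* for $\mathcal K$ if $\mathrm{Conf}(\mathcal A\cup\mathcal H)=\mathrm{Conf}(\mathcal A)$;
2. *non-trivial* (nt) if $\alpha\notin\mathcal H$;
3. *$\Sigma$-restricted* (sig) if all its symbols, other than fresh individuals, belong to $\Sigma$.

Let $P\subseteq\{\mathrm{nt},\mathrm{sig}\}$. A hypothesis $\mathcal H$ with properties $P$ is *$\subseteq_c$-minimal* if no hypothesis $\mathcal H'$ with properties $P$ satisfies $\mathrm{Conf}(\mathcal A\cup\mathcal H')\subsetneq\mathrm{Conf}(\mathcal A\cup\mathcal H)$.

The properties in $P$ constrain each assertion separately. We call an assertion *permitted* if it meets them. The *existence* problem asks whether there is a hypothesis of a specified kind, and the *verification* problem asks whether a given ABox is one.

We will repeatedly use the following form of a characterisation from [1, 2].

**Observation 3.** (a) If $\mathcal R\cup\mathcal H$ is consistent for every repair $\mathcal R$ of $\mathcal K$, then $\mathcal H$ is conflict-confining, and the repairs of $\mathcal A\cup\mathcal H$ are exactly these sets $\mathcal R\cup\mathcal H$.

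(b) If $\mathcal H$ is conflict-confining and disjoint from $\mathcal A$, then $\mathcal R\cup\mathcal H$ is consistent for every consistent $\mathcal R\subseteq\mathcal A$.

*Proof.* (a) Any $\mathcal C\subseteq\mathcal A\cup\mathcal H$ for which $\mathcal C\cap\mathcal A$ is consistent lies in one of the sets $\mathcal R\cup\mathcal H$. Hence all conflicts lie in $\mathcal A$, and all repairs have the stated form. Each $\mathcal R\cup\mathcal H$ is maximal because $\mathcal R$ is.

(b) A conflict inside $\mathcal R\cup\mathcal H$ would lie in $\mathcal A$, and therefore in $\mathcal R$. ∎

Since $\mathcal H$ and $\mathcal H\setminus\mathcal A$ yield the same KB, we assume disjointness whenever we analyse a given conflict-confining ABox.

One case is unaffected by fresh individuals. If an AR-hypothesis exists, every repair of $\mathcal K$ extends to a consistent set entailing $\alpha$, so $\{\alpha\}$ is a conflict-confining AR-hypothesis [2, Lemma 10]. For AR semantics and $P=\emptyset$, the coNP upper bounds of [2] for the two problems in Table 1 therefore remain valid.

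## 3 Complexity Results for Hypotheses with Fresh Individuals

### 3.1 Existence

We begin with membership. Assertions whose concept or role name occurs in neither $\mathcal T$ nor $\alpha$ affect neither consistency nor the entailment of $\alpha$, and we disregard them.

Let $\mathrm{cl}$ contain the subconcepts of $\mathcal T$ and the concept name of $\alpha$. A *type* is the set of concepts from $\mathrm{cl}$ satisfied by some element of some model of $\mathcal T$. The set $\mathrm{Tp}$ of types is computable in exponential time by type elimination.

The next lemma concerns an arbitrary ABox $\mathcal B$, because we will also apply it to ABoxes other than $\mathcal A$.

**Lemma 4.** Fix an $\mathcal S$-abduction problem, with $\mathcal S\in\{\mathrm{brave},\mathrm{AR},\mathrm{IAR}\}$, and a set $P$. Let $\mathcal B$ be an ABox with $\rho$ repairs, and let $N$ be the set of individuals in $\mathcal A$, $\mathcal B$ and $\alpha$. One can decide in doubly exponential time whether there is an ABox $\mathcal H$ of permitted assertions that is conflict-confining for $\langle\mathcal T,\mathcal B\rangle$ and satisfies $\langle\mathcal T,\mathcal B\cup\mathcal H\rangle\models_{\mathcal S}\alpha$. If so, there is one with at most $|\mathrm{Tp}|^\rho$ individuals outside $N$.

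*Proof.* Let $\mu$ map individuals to types. We say that $\mu$ *fits* $A(x)$ if $A\in\mu(x)$. It fits $r(x,y)$ if, for all $\exists r.C\in\mathrm{cl}$, $C\in\mu(y)$ implies $\exists r.C\in\mu(x)$.

An ABox is consistent iff some $\mu$ fits all its assertions. Indeed, a model provides such a map. Conversely, take for each individual $x$ a model of $\mathcal T$ in which $x$ has type $\mu(x)$, form the disjoint union, and add the asserted role edges. By induction on the concepts in $\mathrm{cl}$, every element keeps its type, so the result is a model.

Let $\mathcal R_1,\dots,\mathcal R_\rho$ be the repairs of $\mathcal B$. Introduce an individual $x_v\notin N$ for each vector $v\in\mathrm{Tp}^\rho$. Extend each map $\tau\colon N\to\mathrm{Tp}^\rho$ by $\tau(x_v)=v$, and write $\tau_i$ for its $i$-th component. Call $\tau$ *admissible* if $\tau_i$ fits $\mathcal R_i$ for all $i$. For such $\tau$, let $\mathcal H_\tau$ consist of all permitted assertions over $N\cup\{x_v\mid v\in\mathrm{Tp}^\rho\}$ that every $\tau_i$ fits. Then each $\mathcal R_i\cup\mathcal H_\tau$ is consistent, so $\mathcal H_\tau$ is conflict-confining.

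Now let $\mathcal H$ be as in the statement. By Observation 3(b), there are maps $\mu_i$ fitting $\mathcal R_i\cup\mathcal H$, which we may take to be defined on all of $N$. Put $v(x)=(\mu_1(x),\dots,\mu_\rho(x))$. The restriction $\tau$ of $v$ to $N$ is admissible.

Let $h$ fix $N$ and send every other individual $x$ to $x_{v(x)}$. This map preserves permitted assertions, and $\tau_i(h(x))=\mu_i(x)$. Hence $h(\mathcal H)\subseteq\mathcal H_\tau$. Homomorphisms preserve entailment, so for every $\mathcal R\subseteq\mathcal B$, if $\mathcal R\cup\mathcal H$ entails $\alpha$, then so does $\mathcal R\cup\mathcal H_\tau$. Observation 3(a) now gives $\langle\mathcal T,\mathcal B\cup\mathcal H_\tau\rangle\models_{\mathcal S}\alpha$.

It thus suffices to try the at most $|\mathrm{Tp}|^{\rho|N|}$ ABoxes $\mathcal H_\tau$. Each requires at most $\rho$ classical entailment tests, which take polynomial time in the size of the tested KB. Both $|\mathrm{Tp}|$ and $\rho$ are at most exponential, which gives the time bound. ∎

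For $\rho=1$, this is the classical construction of [3]. If $\mathcal T$ is fixed, it needs constantly many fresh individuals, and guessing $\tau$ places classical abduction in NP. The same holds for brave abduction *without* conflict-confinement: first guess the consistent subset $\mathcal B\subseteq\mathcal A$ that takes part in the entailment.

We next show that vectors of types cannot be avoided. We reduce from a problem on tree automata.

Let $\Lambda$ be a finite alphabet whose letters have rank $0$, $1$ or $2$. A *4-automaton* is a partial function $\Delta$ that maps a state $p\in\{1,\dots,4\}$ and a letter $\lambda$ of rank $k$ to a $k$-tuple of states. It *accepts* the finite tree $\lambda(t_1,\dots,t_k)$ *from $p$* if $\Delta(p,\lambda)=(q_1,\dots,q_k)$ is defined and it accepts each $t_i$ from $q_i$.

A *succinct family* $(\Delta_\theta)_{\theta\in\{0,1\}^m}$ of 4-automata, where $m\ge1$, is given by $\Lambda$ and a Boolean circuit with input $\theta$. The circuit has the following designated gates:

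- $U[\lambda,p]$ is true iff $\Delta_\theta(p,\lambda)$ is undefined.
- $E[\lambda,p,i,q]$, for $1\le i\le\mathrm{rank}(\lambda)$, is true iff $\Delta_\theta(p,\lambda)$ is defined and has $i$-th component $q$.

We may assume that every gate is an input literal, a binary conjunction or a binary disjunction. A tree is *common* if every $\Delta_\theta$ accepts it from state $1$.

**Lemma 5.** Deciding whether a succinct family has a common tree is 2ExpTime-hard. It is ExpSpace-hard if no letter has rank 2.

The proof is in the appendix. Because the number of states is constant, the states can be built into a fixed TBox.

**Theorem 6.** For $\mathcal S\in\{\mathrm{brave},\mathrm{AR},\mathrm{IAR}\}$, existence of conflict-confining $\Sigma$-restricted $\mathcal S$-hypotheses with fresh individuals is 2ExpTime-complete. Hardness holds for a fixed TBox and KBs whose conflicts are pairwise disjoint and of size two.

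*Proof.* Membership is Lemma 4 with $\mathcal B=\mathcal A$. For hardness, let $\mathcal T_0$ consist of the following axioms, where $k\in\{0,1,2\}$, $i\in\{1,2\}$ and $p,q\in\{1,\dots,4\}$:

$$
\begin{aligned}
&\mathit{Pos}\sqcap \mathit{Neg}\sqsubseteq\bot &&(1)\\
&\exists \mathit{pos}.\mathit{Pos}\sqsubseteq \mathit{True},\quad \exists \mathit{neg}.\mathit{Neg}\sqsubseteq \mathit{True},\quad \exists \mathit{left}.\mathit{True}\sqcap\exists \mathit{right}.\mathit{True}\sqsubseteq \mathit{True} &&(2)\\
&\exists \mathit{lab}.\exists d_k.\mathit{Root}\sqcap\exists s_1.\mathit{Tree}\sqcap\dots\sqcap\exists s_k.\mathit{Tree}\sqsubseteq \mathit{Tree} &&(3)\\
&\exists \mathit{lab}.\exists u_p.\mathit{True}\sqsubseteq \mathit{Rej}_p,\quad \exists \mathit{lab}.\exists e_{p,i,q}.\mathit{True}\sqcap\exists s_i.\mathit{Rej}_q\sqsubseteq \mathit{Rej}_p &&(4)\\
&\mathit{Root}\sqcap \mathit{Rej}_1\sqsubseteq\bot. &&(5)
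\end{aligned}
$$

Intuitively, (1) makes each repair choose some $\theta$, and (2) computes the transition table of $\Delta_\theta$. By (3), the hypothesis must contain a tree. Axioms (4) run $\Delta_\theta$ on that tree, and (5) turns rejection into a new conflict.

Given a succinct family, we define an ABox $\mathcal A_0$. Its individuals are $a$, the input variables $z_1,\dots,z_m$, the gates and the letters. It contains:

- $\mathit{Pos}(z_j)$ and $\mathit{Neg}(z_j)$ for every $j$;
- $\mathit{pos}(\gamma,z_j)$ if the gate $\gamma$ is the literal $z_j$, and $\mathit{neg}(\gamma,z_j)$ if it is $\neg z_j$;
- $\mathit{left}(\gamma,\gamma_1)$ and $\mathit{right}(\gamma,\gamma_2)$ if $\gamma=\gamma_1\wedge\gamma_2$;
- $\mathit{left}(\gamma,\gamma_i)$ and $\mathit{right}(\gamma,\gamma_i)$ for both $i=1,2$ if $\gamma=\gamma_1\vee\gamma_2$;
- $u_p(\lambda,U[\lambda,p])$ and $e_{p,i,q}(\lambda,E[\lambda,p,i,q])$ for all designated gates;
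- the set $\mathcal F=\{\mathit{Root}(a)\}\cup\{d_k(\lambda,a)\mid\lambda\in\Lambda\text{ has rank }k\}$.

The observation is $\mathit{Tree}(a)$. The signature $\Sigma_0$ consists of $\mathit{lab},s_1,s_2$ and the individuals of $\mathcal A_0$.

As $\mathit{lab}$ does not occur in $\mathcal A_0$, axioms (3)–(5) never fire on its subsets. Hence this is an abduction problem, and its conflicts are the sets $\{\mathit{Pos}(z_j),\mathit{Neg}(z_j)\}$. For each $\theta$ there is one repair $\mathcal R_\theta$, which keeps $\mathit{Pos}(z_j)$ if $\theta_j=1$ and $\mathit{Neg}(z_j)$ otherwise. By induction on the circuit, $\mathcal R_\theta$ derives $\mathit{True}(\gamma)$ iff $\gamma$ is true on input $\theta$.

We now relate trees to ABoxes. Given a tree $t$, name its root $a$ and its other nodes by distinct fresh individuals. Let $\mathcal H_t$ contain $\mathit{lab}(x,\lambda)$ whenever node $x$ has label $\lambda$, and $s_i(x,y)$ whenever $y$ is the $i$-th child of $x$.

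In the other direction, an individual $x$ *carries* the tree $\lambda(t_1,\dots,t_k)$ in an ABox $\mathcal H$ if $\mathit{lab}(x,\lambda)\in\mathcal H$ and, for each $i\le k$, some $y_i$ with $s_i(x,y_i)\in\mathcal H$ carries $t_i$.

**Claim 1.** (a) If $t$ is common, then $\mathcal R_\theta\cup\mathcal H_t$ is $\mathcal T_0$-consistent for all $\theta$, and $\mathcal F\cup\mathcal H_t$ derives $\mathit{Tree}(a)$.

(b) Let $\mathcal H$ be any ABox such that $\mathcal R_\theta\cup\mathcal H$ is $\mathcal T_0$-consistent for all $\theta$. Then every tree that $a$ carries in $\mathcal H$ is common.

*Proof of the claim.* (a) Adding $\mathcal H_t$ does not change where $\mathit{True}$ is derived. By induction from the leaves, $\mathcal R_\theta\cup\mathcal H_t$ derives $\mathit{Rej}_p(x)$ at a node $x$ iff $\Delta_\theta$ does not accept the subtree at $x$ from $p$. Only $a$ satisfies $\mathit{Root}$, so (5) does not fire. Neither does (1). Another induction from the leaves shows that $\mathcal F\cup\mathcal H_t$ derives $\mathit{Tree}$ at every node.

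(b) If $x$ carries $t$ and $\Delta_\theta$ does not accept $t$ from $p$, then $\mathcal R_\theta\cup\mathcal H$ derives $\mathit{Rej}_p(x)$, by induction on $t$ using (4). For $x=a$ and $p=1$, this would make (5) fire. ◁

Suppose that $t$ is common. Since $\mathcal F$ lies in all repairs, Claim 1(a) and Observation 3(a) show that $\mathcal H_t$ is a conflict-confining $\Sigma_0$-restricted hypothesis under all three semantics.

Conversely, let $\mathcal H$ be such a hypothesis under any of the three semantics. By Observation 3, all sets $\mathcal R_\theta\cup\mathcal H$ are consistent, and one of them derives $\mathit{Tree}(a)$. Because $\mathcal H$ is $\Sigma_0$-restricted, $\mathit{Tree}$ is asserted nowhere, and only letters of rank $k$ satisfy $\exists d_k.\mathit{Root}$. By induction on the derivation, $a$ carries a tree. This tree is common by Claim 1(b). ∎

Under IAR semantics, the same complexity arises without any explicit condition on conflicts.

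**Corollary 7.** Existence of $\Sigma$-restricted IAR-hypotheses with fresh individuals is 2ExpTime-complete, in combined and in data complexity.

*Proof.* Let $\mathcal H$ be such a hypothesis, and let $\mathcal I$ be the intersection of the repairs of $\mathcal A\cup\mathcal H$. Then $\mathcal I$ consists of the assertions that lie in no conflict of $\mathcal A\cup\mathcal H$. These lie in no conflict of $\mathcal A\cup(\mathcal H\cap\mathcal I)$ either. Hence $\mathcal H\cap\mathcal I$ is a conflict-confining IAR-hypothesis, and the problem coincides with that of Theorem 6. ∎

We next remove the signature restriction. A hypothesis could then assert $\mathit{Tree}$ directly, or invent letters that no automaton checks. One more assertion in the ABox will make each such attempt produce a new conflict.

**Theorem 8.** Let $P\subseteq\{\mathrm{nt},\mathrm{sig}\}$. Suppose that $\mathcal S=\mathrm{brave}$, or that $\mathcal S=\mathrm{AR}$ and $P\ne\emptyset$. With fresh individuals, existence of conflict-confining $\mathcal S$-hypotheses with properties $P$ is 2ExpTime-complete. Hardness holds for one fixed TBox $\mathcal T_1$ and KBs whose conflicts have size two.

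*Proof.* Membership is again Lemma 4. For hardness, let $\mathcal T_1$ extend $\mathcal T_0$ by the following axioms, where $k\in\{0,1,2\}$ and $r\in\{\mathit{lab},s_1,s_2,d_0,d_1,d_2\}$:

$$
\begin{aligned}
&\exists d_k.\mathit{Off}\sqsubseteq\bot &&(6)\\
&\mathit{Root}\sqsubseteq \mathit{Alarm},\quad \mathit{Tree}\sqsubseteq \mathit{Alarm},\quad \exists r.\mathit{Alarm}\sqsubseteq \mathit{Alarm} &&(7)\\
&\mathit{Alarm}\sqcap \mathit{Off}\sqsubseteq\bot &&(8)\\
&\mathit{Tree}\sqsubseteq \mathit{Obs},\quad \mathit{Off}\sqsubseteq \mathit{Obs},\quad \mathit{Direct}\sqsubseteq \mathit{Tree}. &&(9)
\end{aligned}
$$

The name $\mathit{Direct}$ is needed only for Theorem 12. Put $\mathcal A_1=\mathcal A_0\cup\{\mathit{Off}(a)\}$. Its conflicts are those of $\mathcal A_0$, together with $\{\mathit{Off}(a),\beta\}$ for each $\beta\in\mathcal F$. Its $2^{m+1}$ repairs are the sets $\mathcal R_\theta$ and

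$$\mathcal R'_\theta=(\mathcal R_\theta\setminus\mathcal F)\cup\{\mathit{Off}(a)\}.$$

The observation is $\mathit{Tree}(a)$ under brave semantics and $\mathit{Obs}(a)$ under AR semantics. No repair entails the former, and no $\mathcal R_\theta$ entails the latter, so we obtain abduction problems. If $\mathrm{sig}\in P$, let $\Sigma$ contain all symbols of the KB except $\mathit{Obs}$. In the AR case, $P\neq\emptyset$ thus ensures that $\mathit{Obs}(a)$ is not permitted.

Let $t$ be a common tree. The set $\mathcal R_\theta\cup\mathcal H_t$ has no $\mathit{Off}$-assertion, so it remains consistent, and it derives $\mathit{Tree}(a)$ and $\mathit{Obs}(a)$. The set $\mathcal R'_\theta\cup\mathcal H_t$ has no $\mathit{Root}$- or $d_k$-assertion. It therefore derives neither $\mathit{Tree}$ nor $\mathit{Alarm}$, and none of (1), (5), (6), (8) fires. It derives $\mathit{Obs}(a)$ from $\mathit{Off}(a)$. Hence $\mathcal H_t$ is a hypothesis as required. The converse is the following claim.

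**Claim 2.** If $\mathcal H$ is a conflict-confining $\mathcal S$-hypothesis with properties $P$, then $a$ carries a tree in $\mathcal H$, and every tree it carries is common.

*Proof of the claim.* The second part follows from Observation 3(b) and Claim 1(b).

For the first part, note that some $\mathcal R_\theta\cup\mathcal H$ derives $\mathit{Tree}(a)$. Under brave semantics, this is because $\mathit{Tree}(a)$ is inconsistent with $\mathit{Off}(a)$. Under AR semantics, $\mathcal R_\theta\cup\mathcal H$ derives $\mathit{Obs}(a)$ but contains neither $\mathit{Obs}(a)$ nor $\mathit{Off}(a)$, and no rule derives $\mathit{Off}$.

Call an individual *reachable* if a possibly empty path of $\mathit{lab}$-, $s_i$- and $d_k$-assertions of $\mathcal H$ leads to it from $a$. The set $\mathcal H\cup\{\mathit{Off}(a)\}$ is consistent by Observation 3(b). Axioms (6)–(9) therefore give:

1. $\mathcal H$ contains no assertion $d_k(y,a)$.
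2. If $x$ is reachable, $\mathcal H$ contains none of $\mathit{Root}(x)$, $\mathit{Tree}(x)$, $\mathit{Direct}(x)$.

We show, by induction on derivations from $\mathcal R_\theta\cup\mathcal H$, that every reachable $x$ satisfying $\mathit{Tree}$ carries a tree. By item 2, $\mathit{Tree}(x)$ is obtained through (3). So there are assertions $\mathit{lab}(x,y)$, $d_k(y,z)$, $\mathit{Root}(z)$ and $s_i(x,y_i)$ for $i\le k$, where each $\mathit{Tree}(y_i)$ was obtained earlier. The roles $\mathit{lab}$ and $s_i$ do not occur in $\mathcal A_1$. Thus $y$ and the $y_i$ are reachable, and each $y_i$ carries a tree.

Suppose that $d_k(y,z)\in\mathcal H$. Then $z$ is reachable, so $\mathit{Root}(z)\in\mathcal A_1$ by item 2. This means $z=a$, contrary to item 1. Hence $d_k(y,z)\in\mathcal A_1$, so $y$ is a letter of rank $k$, and $x$ carries a tree. ◁

Together with Lemma 5, this proves hardness. ∎

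The same reduction shows that the size bound in Lemma 4 is optimal for a fixed TBox, up to a constant factor in the exponent.

**Theorem 9.** Let $\mathcal S$ and $P$ be as in Theorem 8, and consider conflict-confining $\mathcal S$-hypotheses with properties $P$.

(i) For each fixed TBox, if a KB with $\rho$ repairs admits such a hypothesis, it admits one with $2^{O(\rho)}$ fresh individuals.

(ii) For all large $n$, there is an abduction problem with TBox $\mathcal T_1$, size polynomial in $n$, and $\rho=2^{n+2}$ repairs that admits such a hypothesis, but none with fewer than $2^{\rho/16}$ fresh individuals.

*Proof.* Part (i) follows from Lemma 4.

For (ii), Lemma 13 in the appendix provides a succinct family with $m=n+1$ whose only common tree has height at least $2^{2^{n-1}-1}=2^{\rho/8-1}$. Here the height is the number of nodes on a longest branch. Apply the reduction of Theorem 8, and let $\mathcal H$ be any hypothesis of the required kind.

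Let $V_h$ be the set of individuals that carry a tree of height at most $h$ in $\mathcal H$. These sets increase with $h$, and once $V_h=V_{h+1}$ they stay constant. By Claim 2, $a$ therefore carries a common tree whose height is at most the number of individuals in $\mathcal H$. So $\mathcal H$ has at least $2^{\rho/8-1}$ individuals, of which only polynomially many in $n$ are not fresh. ∎

#### Combination of All Three Properties

For an individual TBox, the entire complexity can be due to the combination of properties.

**Corollary 10.** There are a TBox $\mathcal T_2$, a concept name $G$ and a set $\Sigma_2$ of concept and role names with the following properties. Let $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$, and consider problems with TBox $\mathcal T_2$, observation $G(a)$, and signature $\Sigma_2$ extended by all known individuals.

(i) Any two of conflict-confinement, non-triviality and signature restriction are always satisfied by some hypothesis with at most two assertions.

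(ii) With fresh individuals, existence of a hypothesis with all three properties is 2ExpTime-complete.

*Proof.* Let $\Sigma_2=\{\mathit{lab},s_1,s_2,G,X_1,X_2\}$, and extend $\mathcal T_0$ by

$$\mathit{Tree}\sqsubseteq G,\qquad X_j\sqsubseteq G\ \ (j=1,2,3),\qquad X_1\sqcap \mathit{Pos}\sqsubseteq\bot,\qquad X_2\sqcap \mathit{Neg}\sqsubseteq\bot .$$

(i) The name $G$ occurs on no left-hand side. Hence $\{G(a)\}$ and $\{X_3(a)\}$ are conflict-confining hypotheses. The first respects the signature, and the second is non-trivial. The set $\{X_1(a),X_2(a)\}$ is non-trivial and respects the signature. It is a hypothesis because every repair of the extended ABox lacks $\mathit{Pos}(a)$ or $\mathit{Neg}(a)$, and so contains $X_1(a)$ or $X_2(a)$ by maximality.

(ii) Membership is Lemma 4. For hardness, use the ABox $\mathcal A_0\cup\{\mathit{Pos}(a),\mathit{Neg}(a)\}$. The two extra assertions do not affect the circuit, so $\mathcal H_t$ has all three properties whenever $t$ is common. Conversely, a hypothesis with all three properties contains none of $G(a),X_1(a),X_2(a),X_3(a)$. It must therefore derive $\mathit{Tree}(a)$ together with some repair, and it yields a common tree as in Theorem 6. ∎

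#### Observations That Are Easier to Evaluate

For a fixed $\mathcal{EL}$ TBox, entailment of a concept name is in $\mathrm{AC}^0$, NL-complete or P-complete [12]. Analogous levels give decreasing bounds here.

Call a concept name $A$ *bounded* for $\mathcal T$ if, for some $b$, every consistent ABox entailing an assertion $A(a)$ has a subset of size at most $b$ that entails it. Call $A$ *NL-evaluable* for $\mathcal T$ if an NL algorithm decides entailment of $A(a)$ from consistent ABoxes. Neither notion restricts the conflicts.

**Theorem 11.** Fix $\mathcal T$, $A$, $P$ and $\mathcal S\in\{\mathrm{brave},\mathrm{AR}\}$. With fresh individuals, existence of conflict-confining $\mathcal S$-hypotheses with properties $P$ for observations $A(a)$ is

(i) in $\Sigma_2^P$ if $A$ is bounded, and

(ii) in ExpSpace if $A$ is NL-evaluable.

For $P=\{\mathrm{sig}\}$, it is ExpSpace-complete for some $\mathcal T$ and NL-evaluable $A$.

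*Proof.* (i) Let $\mathcal H$ be such a hypothesis. For each repair $\mathcal R$ such that $\mathcal R\cup\mathcal H$ entails $A(a)$, choose $\mathcal H_{\mathcal R}\subseteq\mathcal H$ of size at most $b$ such that $\mathcal R\cup\mathcal H_{\mathcal R}$ entails it. Up to renaming fresh individuals, there are only polynomially many such sets. Keep one from each class. Their union is a subset of $\mathcal H$, so it is conflict-confining and has properties $P$. It entails $A(a)$ with the same repairs as $\mathcal H$. We can thus guess a hypothesis of polynomial size and check it with an NP oracle, as in [1].

(ii) A map $\tau$ from Lemma 4 can be stored in exponential space. From it, each consistent ABox $\mathcal R_i\cup\mathcal H_\tau$ can be enumerated in exponential space. Run the NL algorithm on this doubly exponential input, recomputing input symbols on demand. This uses nondeterministic exponential space, and Savitch's theorem applies.

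For hardness, delete the axiom (3) with $k=2$ from $\mathcal T_0$. Entailment of $\mathit{Tree}$ becomes a reachability test along $s_1$, so $\mathit{Tree}$ is NL-evaluable. The reduction of Theorem 6 remains correct for alphabets without letters of rank 2, and Lemma 5 applies. ∎

### 3.2 Verification

To refute subset- or cardinality-minimality, one exhibits a hypothesis smaller than the given one. A hypothesis with fewer conflicts, in contrast, may be far larger. Verification of $\subseteq_c$-minimality therefore inherits the complexity of existence.

**Theorem 12.** Let $\mathcal S$ and $P$ be as in Theorem 8. With fresh individuals, verification of $\subseteq_c$-minimal $\mathcal S$-hypotheses with properties $P$ is 2ExpTime-complete. Hardness holds for the fixed TBox $\mathcal T_1$ and the fixed hypothesis $\{\mathit{Direct}(a)\}$.

*Proof.* For membership, first check in exponential time that the given $\mathcal H$ is a hypothesis with properties $P$. We claim that $\mathcal H$ is not $\subseteq_c$-minimal iff some $\mathcal H_0\subseteq\mathcal H$ satisfies both of the following:

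1. $\mathrm{Conf}(\mathcal A\cup\mathcal H_0)\subsetneq\mathrm{Conf}(\mathcal A\cup\mathcal H)$.
2. Some ABox $\mathcal H_1$ of permitted assertions is conflict-confining for $\langle\mathcal T,\mathcal A\cup\mathcal H_0\rangle$ and satisfies $\langle\mathcal T,\mathcal A\cup\mathcal H_0\cup\mathcal H_1\rangle\models_{\mathcal S}\alpha$.

If both hold, then $\mathcal H_0\cup\mathcal H_1$ refutes minimality. Conversely, suppose that $\mathcal H'$ refutes it. Every conflict of $\mathcal A\cup\mathcal H'$ lies in $\mathcal A\cup\mathcal H$, and hence in $\mathcal A\cup(\mathcal H\cap\mathcal H')$. So we can take $\mathcal H_0=\mathcal H\cap\mathcal H'$ and $\mathcal H_1=\mathcal H'$.

There are exponentially many sets $\mathcal H_0$. Condition 1 can be checked in exponential time, and condition 2 is decided by Lemma 4 with $\mathcal B=\mathcal A\cup\mathcal H_0$.

For hardness, use the abduction problems from Theorem 8. The assertion $\mathit{Direct}(a)$ is permitted and creates exactly one new conflict, namely $\{\mathit{Direct}(a),\mathit{Off}(a)\}$. Some repair of the extended ABox contains $\mathit{Direct}(a)$, and every repair contains $\mathit{Direct}(a)$ or $\mathit{Off}(a)$. By (9), $\{\mathit{Direct}(a)\}$ is thus a hypothesis under either semantics. It is $\subseteq_c$-minimal iff there is no conflict-confining hypothesis with properties $P$. Since 2ExpTime is closed under complement, the theorem follows. ∎

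## 4 Conclusion and Outlook

The upper bounds of [1] listed in Table 1 depend essentially on the exclusion of fresh individuals. Once these are admitted, the problems become 2ExpTime-complete for a single TBox. By the time hierarchy theorem, they are then strictly harder than classical $\mathcal{EL}_\bot$ abduction with the TBox as part of the input. For a fixed TBox, the $\Sigma_2^P$ bound for existence survives if the observation is bounded.

Our lower bounds concern particular TBoxes, and we have not classified the data complexity for each TBox. The reductions also rely on the new conflicts of an unsuccessful hypothesis being arbitrarily large. It would be interesting to determine the complexity when the TBox bounds the size of all conflicts but the observation remains recursive.

## 5 Technical Appendix

### 5.1 Proof of Lemma 5

**Machines.** We use alternating machines with a circular tape of $2^n$ bits. Initially the state is $q_0$, the head is at position $0$, and all bits are $0$. There are three kinds of instructions for a state $q$:

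- A *halt* accepts.
- A *fork* continues from both of two states $q_1,q_2$, leaving tape and head unchanged.
- A *step* $\delta=(q,b,b',d,q')$, where $d\in\{-1,+1\}$, applies if the scanned bit is $b$. It writes $b'$, moves the head by $d$ modulo $2^n$, and enters $q'$.

A state may have several instructions, of which one is chosen. The machine accepts if it has a finite computation tree whose leaves are halts.

Given such a machine $M$ and $n\geq1$ in unary, acceptance is 2ExpTime-hard, because alternating exponential space equals 2ExpTime [11]. To bring an exponential-space machine and its input into this form, encode the tape symbols in binary, let the finite control write the input, and split universal choices into forks. Without forks, the same conversion gives ExpSpace-hardness.

We can afford one automaton per tape cell, but only polynomially many letters. Each step will therefore spell out the head position bit by bit, so that every cell can tell whether it is being addressed.

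**Letters.** A *location* is a state of $M$ or a triple $(\delta,i,c)$, where $\delta$ is a step, $0\le i\le n$, and $c\in\{0,1\}$ is a carry. Each letter has a source location and as many target locations as its rank. In the table, $\delta=(q,b,b',d,q')$, $0\le i<n$ and $c,x\in\{0,1\}$.

| Letter | Source | Targets |
|---|---|---|
| a halt for $q$ | $q$ | none |
| a fork from $q$ to $q_1,q_2$ | $q$ | $q_1,q_2$ |
| $\mathrm{begin}(\delta)$ | $q$ | $(\delta,0,1)$ |
| $\mathrm{bit}(\delta,i,c,x)$ | $(\delta,i,c)$ | $(\delta,i+1,c')$ |
| $\mathrm{end}(\delta,c)$ | $(\delta,n,c)$ | $q'$ |

For a letter $\mathrm{bit}(\delta,i,c,x)$, we let $x'$ and $c'$ be the unique bits with

$$x+dc=x'+2dc'.\tag{$*$}$$

**Automata.** There are three groups. On letters not mentioned, an automaton passes its state unchanged to all children.

1. For each location $\ell$, a *control automaton* stores whether the expected location is $\ell$. Initially, the expected location is $q_0$. On every letter, it requires its stored truth value to equal that of "the source is $\ell$". It passes the truth value of "the $i$-th target is $\ell$" to the $i$-th child.
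2. For each $i<n$, a *head automaton* stores a bit, initially $0$. On a letter $\mathrm{bit}(\delta,i,c,x)$ with its own index $i$, it requires the stored bit to be $x$ and replaces it by $x'$.
3. For each $j<2^n$, a *cell automaton* stores a bit, initially $0$, and a flag, initially on. On $\mathrm{bit}(\delta,i,c,x)$, it turns the flag off if $x$ differs from bit $i$ of $j$. On $\mathrm{end}(\delta,c)$ with the flag on, it requires its bit to be $b$ and replaces it by $b'$. On $\mathrm{end}(\delta,c)$ with the flag off, it only turns the flag on.

A failed requirement is an undefined transition. Each automaton has at most four states, which we number so that the initial state is $1$.

Let $L$ be the number of automata. Index them in binary with $m=\lceil\log_2L\rceil$ bits, giving cell automaton $j$ the index $j$. Unused indices denote an automaton that accepts every tree. The transition table can be computed from the index in time polynomial in $|M|+n$. A circuit for the family can therefore be constructed in polynomial time.

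**Correctness.** The control automata all accept a tree iff the root has source $q_0$ and every child has the corresponding target of its parent as its source. Such a tree decomposes into halts, forks and *blocks*

$$\mathrm{begin}(\delta),\ \mathrm{bit}(\delta,0,c_0,x_0),\ \dots,\ \mathrm{bit}(\delta,n-1,c_{n-1},x_{n-1}),\ \mathrm{end}(\delta,c_n),$$

where $c_0=1$ and each $c_{i+1}$ is determined by $(*)$.

Say that the automata *represent* the configuration with state $q$, head position $h$ and tape $w$ if:

- the expected location is $q$;
- the head automata store the bits of $h$, with bit $0$ least significant;
- each cell automaton $j$ stores $w_j$ and has its flag on.

At the root they represent the initial configuration. At the children of a fork they represent its two successor configurations.

Suppose that they represent $(q,h,w)$ at the start of a block for $\delta=(q,b,b',d,q')$. The head automata can read the block iff $x_0,\dots,x_{n-1}$ are the bits of $h$. Let $h'$ be the number they store afterwards. Multiplying the $i$-th instance of $(*)$ by $2^i$ and summing gives

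$$h+d=h'+d\,c_n2^n,$$

so $h'\equiv h+d\pmod{2^n}$. Just before the last letter, only cell automaton $h$ has its flag on. Hence the last letter can be read iff $w_h=b$. It replaces $w_h$ by $b'$, keeps all other bits, and leaves all flags on.

Thus exactly one block for $\delta$ can be read if $\delta$ is applicable, and none otherwise. After that block, the automata represent the successor configuration. By induction, the common trees are exactly the accepting computation trees of $M$ with each step expanded into its block. Only forks have rank 2, so both statements of the lemma follow. ∎

### 5.2 Construction Used for Theorem 9

**Lemma 13.** For all large $n$, there is a succinct family of size polynomial in $n$, with $m=n+1$, that has exactly one common tree. Its height is at least $2^{2^{n-1}-1}$.

*Proof.* Let $M$ be the following deterministic machine without forks. It groups the cells into pairs and marks the first pair with $11$. The other $2^{n-1}-1$ pairs hold the digits of a binary counter, written as $00$ and $01$. The machine repeatedly increments the counter and returns to the mark. It halts when a carry travels around the whole tape and reaches the mark.

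This machine does not depend on $n$, and it makes at least $2^{2^{n-1}-1}$ steps. The construction of Section 5.1 yields $2^n<L\le 2^n+O(n)$ automata, so $m=n+1$ for large $n$. The only common tree is the expanded run of $M$. ∎
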